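# A Sharp Lower Bound for Likelihood-Tuned Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression estimator of Yao (2012) is a ratio of two Gaussian mixture fits, each obtained by two EM steps from a flat start. Its bias has order $h^4$ at interior points, and Yao asked whether it can be corrected at a boundary. We find the best rate that a change of mixture components can give. Take a uniform design on $[0,1]$, a positive nonconstant linear regression function, and nondegenerate errors with bounded moments. For any nonrandom component densities on $[0,1]$ bounded by $n^{1/2}$, a fixed number $k$ of EM steps from a flat start leaves a mean squared error of at least $cn^{-2k/(2k+1)}$ at some point. Two steps therefore cannot improve on the uniform rate of local linear regression. We construct components that attain the bound, under truncated squared loss, when the regression function and design density are positive and have Hölder smoothness above $k$. In this class, exactly four steps are needed for asymptotic bias $O(h^4)$ and variance $O\{1/(nh)\}$ on the whole interval. Matching bounds are also given for tori, smooth domains and cubes.

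**Key Words:** Bias reduction, Boundary effect, EM algorithm, Landau–Kolmogorov inequality, Nonlinear smoother.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair satisfying
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \operatorname{Var}(\varepsilon\mid X)=\sigma^2(X),$$
where $X$ has density $f$ on a compact set $\mathcal X$. On an interval, local linear regression (LLR) with bandwidth $h$ has asymptotic bias $O(h^2)$ and variance $O\{1/(nh)\}$. Its mean squared error (MSE) rate $n^{-4/5}$ holds up to the endpoints (Fan and Gijbels, 1996).

Chung and Lindsay (2011) obtained a density estimator with bias $O(h^4)$ by *likelihood tuning*, that is, by taking two EM steps in a nonparametric Gaussian mixture. Yao (2012) divided a response-weighted version of this estimator by the original one. The ratio estimates $m$ at the rate $n^{-8/9}$ at interior points. Yao noted that its bias near an endpoint has order $h$, and left boundary correction of both estimators as an open problem.

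The natural remedy within this method is to adapt the mixture components to the support, by reflection, transformation, beta densities or any other device. In this paper we determine how much such a remedy can achieve. The criterion is the largest pointwise MSE over $\mathcal X$, with the loss truncated at one.

For a uniform design on $[0,1]$ and $m(x)=1+x$, we show that $k$ steps from a flat start cannot beat $n^{-2k/(2k+1)}$. The components may be any nonrandom densities on $[0,1]$ subject to a mild bound on their height, and the errors are assumed nondegenerate with bounded moments. At $k=2$ this is the rate of LLR. We also construct components that attain the bound for all positive $m$ and $f$ of smoothness above $k$. In dimension $d$, the corresponding best rates for smooth positive functions are $n^{-4k/(4k+d)}$ on a torus, $n^{-4k/(4k+d+1)}$ on a smooth domain and $n^{-4k/(4k+2d)}$ on a cube. The main tool is an inequality for the EM algorithm: a fit with error $\eta$ after $k$ steps already had error $O(\eta^{1/k})$ after one.

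Iterated bias correction has been studied for particular smoothers. See Stuetzle and Mittal (1979) on twicing and Jones, Linton, and Nielsen (1995) on multiplicative correction. Park, Lee, and Ha (2009) showed that each boosting step gains a factor $h^2$ away from the boundary. Closest to our upper bounds, Hirukawa (2010) and Igarashi and Kakizawa (2020) analysed two-stage multiplicative corrections of beta and related kernels, whose variance is inflated near the endpoints. Gonska and Zhou (1994) found the saturation order of iterated corrections of Bernstein operators. We know of no earlier lower bound that covers all mixture kernels. The bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023) concern the worst function in a class, whereas ours holds at a single linear function. Our EM inequality is a nonlinear analogue of the bound $\|Au\|^2\le4\|u\|\,\|A^2u\|$ of Kallman and Rota (1970) for generators of contraction semigroups, and its proof adapts their Taylor expansion argument.

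Section 2 gives the lower bound and Section 3 the constructions that attain it. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2 Lower bound for likelihood-tuned regression

Throughout, $dx$ is Lebesgue measure on $\mathcal X$ normalized to have mass one, $\|\cdot\|$ is the supremum norm, and $g=mf$.

A *mixture model* consists of a probability space $(\Theta,\pi)$ and a jointly measurable $\kappa(x,\theta)\ge0$ with $\int_{\mathcal X}\kappa(x,\theta)\,dx=1$ for every $\theta$. It is nonrandom, but may depend on $n$, $m$ and $f$. Its starting density and height are
$$\varphi(x)=\int\kappa(x,\theta)\,\pi(d\theta),\qquad M=\sup_{x,\theta}\kappa(x,\theta).$$
The start is *flat* if $\varphi\equiv1$. Reflected normal densities, Bernstein beta densities and normalized B-splines all have flat starts under their usual weights.

Beginning with $\hat p_0=1$, the response-weighted EM iteration is
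$$N_j(x)=\int\kappa(x,\theta)\hat p_j(\theta)\,\pi(d\theta),\qquad \hat p_{j+1}(\theta)=\hat p_j(\theta)\,\frac1n\sum_{i=1}^n\frac{Y_i\,\kappa(X_i,\theta)}{N_j(X_i)}.\tag{2.1}$$
Replacing every $Y_i$ by one gives a density estimator $D_j$. The $k$-step regression estimator is
$$\hat m_k(x)=N_k(x)/D_k(x).\tag{2.2}$$
If one takes $N(\theta,h^2)$ components and Lebesgue measure for $\pi$, then $D_2$ is the estimator of Chung and Lindsay (2011) and $\hat m_2$ is that of Yao (2012).

Write $Kp(x)=\int\kappa(x,\theta)p(\theta)\,\pi(d\theta)$ and $K^*u(\theta)=\int\kappa(x,\theta)u(x)\,dx$. The population form of (2.1) is
$$p_0=1,\qquad g_j=Kp_j,\qquad r_j=g/g_j,\qquad p_{j+1}=p_jK^*r_j.\tag{2.3}$$
Let $f_j$ be the iterates obtained with $f$ in place of $g$. The asymptotic bias of $\hat m_k$ is $b=g_k/f_k-m$. Its asymptotic variance $V(x)$ is the variance of its linear term, given in (5.6). For an estimator $\hat u$ of $u$, define
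$$R(\hat u,u)=\sup_{x\in\mathcal X}E\min\big[1,\{\hat u(x)-u(x)\}^2\big],$$
with loss one where $\hat u$ is undefined. We truncate the loss because the denominators in (2.1) can be close to zero. A lower bound for $R$ is also a lower bound for the largest ordinary MSE.

The first result limits how quickly EM can improve a fit.

**Theorem 2.1.** *Let $g$ and $\varphi$ be bounded away from zero and infinity, and put $e_j=\|r_j-1\|$. For any mixture model, if $r_j$ and $r_{j+1}$ take values in $[\Lambda^{-1},\Lambda]$, then*
$$e_{j+1}^2\le4\Lambda^5e_j\,e_{j+2}.\tag{2.4}$$
*Consequently $e_k\ge c\,e_1^k$ for $k\ge1$, where $c>0$ depends only on $k$ and an upper bound for $\|\log(g/\varphi)\|$.*

Conditions A1–A4 for the next result are listed in the appendix. They require that $m$, $f$ and $\varphi$ be bounded above and below by positive constants, that the errors be nondegenerate with bounded moments, and that $M=O(n^a)$ for some $a<1$. They also require a global minimum or maximum point $x_0$ of $m$, and $\gamma>0$, such that
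$$\operatorname{vol}\{x:|m(x)-m(x_0)|\le s\}\le Bs^\gamma\qquad(s>0).\tag{2.5}$$

**Theorem 2.2.** *Fix $k\ge1$ and assume A1–A4. There is $c>0$, independent of $n$ and of the mixture model, such that*
$$\big(\|b\|+\|f_k-f\|\big)^{\gamma/k}\,V(x_0)\ge c/n.\tag{2.6}$$
*If $a<(k+\gamma)/(2k+\gamma)$, then for all large $n$,*
$$R(\hat m_k,m)+R(D_k,f)\ge c\,n^{-2k/(2k+\gamma)}.\tag{2.7}$$
*When $\varphi=f$, and in particular for a flat start with a uniform design, both statements hold with the terms $\|f_k-f\|$ and $R(D_k,f)$ deleted.*

The value $a=1/2$ is always allowed. In one dimension this admits all bandwidths down to $n^{-1/2}$. No smoothness, symmetry or localization of $\kappa$ is assumed.

**Boundary correction.** Consider a flat start and a uniform design on $[0,1]$. Every positive $C^1$ function $m$ with nonvanishing derivative satisfies (2.5) with $x_0=0$ and $\gamma=1$. For $k=2$, (2.6) becomes
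$$\|b\|^{1/2}\,V(0)\ge c/n.$$
A bias of $O(h^4)$ on the whole interval thus forces $V(0)\ge c/(nh^2)$. Keeping $V(0)=O\{1/(nh)\}$ forces a bias of at least $ch^2$ somewhere. With three steps, the latter bound is $ch^3$.

**Other starts and designs.** By (2.7), changing the starting density within A3 cannot repair both two-step estimators. For the same $m$ and any design satisfying A1, the larger of the two risks is at least $cn^{-4/5}$, provided $a<3/5$.

## 3 Attaining the bound

We now give mixture models for which (2.6) and (2.7) are sharp up to constants.

**Theorem 3.1.** *Fix $k\ge1$ and assume A1 and A2. Suppose that one of the following holds.*

*(a) $\mathcal X=[0,1]$, $\gamma=1$, and $m,f$ belong to the Hölder class $C^\beta$ for some $\beta>k$.*

*(b) $m,f\in C^{2k}(\mathcal X)$, and $\mathcal X$ is the $d$-torus with $\gamma=d/2$, the closure of a bounded $C^\infty$ domain in $\mathbb R^d$ with $\gamma=(d+1)/2$, or $[0,1]^d$ with $\gamma=d$.*

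*Then there are flat-start models, indexed by $0<t\le1$ and not depending on $m$ or $f$, for which*
$$M\le Ct^{-\gamma},\qquad \|b\|+\|f_k-f\|\le Ct^k,\qquad \|V\|\le C/(nt^\gamma).\tag{3.1}$$
*With $t=n^{-1/(2k+\gamma)}$, we have $R(\hat m_k,m)+R(D_k,f)=O(n^{-2k/(2k+\gamma)})$.*

Take $k=4$ and $t=h$ in (a). If $m$ and $f$ have five bounded derivatives, as Yao (2012) assumes, the bias is $O(h^4)$ and the variance is $O\{1/(nh)\}$ on all of $[0,1]$. By Section 2, no flat-start model guarantees this in fewer steps.

The components in (a) come from a jump process that is a time-changed truncated Cauchy process on the logit scale. Those in (b) are heat kernels, projected from a manifold without boundary. Diffusion kernels were used for density estimation by Botev, Grotowski, and Kroese (2010). For the ball, projection from a sphere is classical; see Kerkyacharian, Petrushev, and Xu (2020).

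At $t=n^{-1/(2k+\gamma)}$ these models have $a=\gamma/(2k+\gamma)$, so Theorem 2.2 covers them. Table 1 lists the resulting exact orders, with a regression function at which each lower bound holds. For a smooth domain, $x_0$ is a point farthest from the origin and $C$ is large enough to make $m$ positive. The set in (2.5) then lies in a spherical cap of volume $O(s^{(d+1)/2})$.

Table 1: Best order of $R(\hat m_k,m)$ under a uniform design, over the flat-start models covered by (2.7)

| Support | $m(x)$ | $\gamma$ | $k$ steps | Two steps |
|---|---|---|---|---|
| Circle | $2-\cos2\pi x$ | $1/2$ | $n^{-4k/(4k+1)}$ | $n^{-8/9}$ |
| Interval | $1+x$ | $1$ | $n^{-2k/(2k+1)}$ | $n^{-4/5}$ |
| Torus | $d+1-\sum_i\cos2\pi x_i$ | $d/2$ | $n^{-4k/(4k+d)}$ | $n^{-8/(8+d)}$ |
| Smooth domain | $C+x\cdot x_0$ | $(d+1)/2$ | $n^{-4k/(4k+d+1)}$ | $n^{-8/(9+d)}$ |
| Cube | $1+\sum_ix_i$ | $d$ | $n^{-4k/(4k+2d)}$ | $n^{-8/(8+2d)}$ |

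**Example:** The loss at the boundary need not affect the integrated risk. On $[0,1]$, the construction in (b) gives, after rescaling $t$,
$$\kappa_t(x,\theta)=\sum_{l\ge0}e^{-tl(l+1)}\psi_l(x)\psi_l(\theta),\tag{3.2}$$
where the $\psi_l$ are the orthonormal Legendre polynomials. Under the assumptions of (b), the choice $t=n^{-2/(4k+1)}$ gives integrated truncated MSE of order at most $n^{-4k/(4k+1)}$. Two steps can therefore retain $n^{-8/9}$ on average over the interval, although they cannot retain it at every point.

## 4 Discussion

The lower bound concerns likelihood tuning with a fixed number of steps and one mixture model for the whole support. It does not apply to signed boundary kernels (Jones, 1993) or to local cubic regression. It includes oracle choices of the model, but not choices made from the same sample or separately for each evaluation point. When $\varphi\ne f$, it bounds the sum of two risks, and so leaves open whether an inaccurate numerator and denominator can have an accurate ratio. The restriction on $M$ is used only to control the nonlinear stochastic remainder. We have not studied the constants or the finite-sample performance of the constructions.

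## 5 Appendix: Proofs

We use the following conditions, where $B$ is a fixed constant.

(A1) $B^{-1}\le m,f\le B$ on $\mathcal X$.

(A2) $\sigma^2(x)\ge B^{-1}$, and $\sup_xE(|Y|^q\mid X=x)<\infty$ for every $q\ge 2$.

(A3) $B^{-1}\le\varphi\le B$ on $\mathcal X$, and $M\le Bn^a$ for a fixed $a<1$.

(A4) $m$ has a global minimum or maximum at $x_0$, and (2.5) holds.

Constants $c,C>0$ may change from line to line. In the proofs of Lemma 5.1 and Theorem 2.2 they depend on the model only through $B$ and $a$.

**Proof of Theorem 2.1:**

Define $P_ju=K(p_jK^*u)/g_j$. This is a Markov operator: it preserves positivity and $P_j1=1$. By (2.3),
$$g_{j+1}=g_jP_jr_j,\qquad r_{j+1}=r_j/P_jr_j.\tag{5.1}$$
Hence $\|\log r_{j+1}\|\le2\|\log r_j\|$. In particular, with constants depending only on $k$ and the bounds for $g$ and $\varphi$,
$$c\le p_j,\ g_j,\ r_j\le C\qquad(j\le k).\tag{5.2}$$

Put $Q=P_{j+1}$. Two applications of the Cauchy–Schwarz inequality give
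$$Qr_j=\frac{K\{p_j(K^*r_j)^2\}}{g_{j+1}}\ge\frac{g_{j+1}}{g_j}=\frac{r_j}{r_{j+1}},$$
$$Q(1/r_j)=\frac{K\{p_j\,(K^*r_j)\,K^*(1/r_j)\}}{g_{j+1}}\ge\frac{g_j}{g_{j+1}}=\frac{r_{j+1}}{r_j}.$$
Write $e=e_{j+1}$, which we may assume positive. If $\sup(1-r_{j+1})=e$, take $w=1-r_{j+1}$, $u=r_j$ and $\alpha=P_jr_j$. Otherwise take $w=r_{j+1}-1$ and $u=\alpha=1/r_j$. In both cases $\sup w=e$, $\|u-1\|\le\Lambda e_j$, $\Lambda^{-1}\le\alpha\le\Lambda$, and
$$Qu-u\ge\alpha w\ge e/\Lambda-\Lambda(e-w).\tag{5.3}$$

By (5.1), $Qr_{j+1}-r_{j+1}=(Qr_{j+1})(1-r_{j+2})$. Thus $\|Qw-w\|\le\Lambda e_{j+2}$, and $Q^iw\ge w-i\Lambda e_{j+2}$. Apply $Q^i$ to (5.3) and sum over $0\le i<T$ to obtain
$$2\Lambda e_j\ge Q^Tu-u\ge Te/\Lambda-T\Lambda(e-w)-\tfrac12T(T-1)\Lambda^2e_{j+2}.$$
Evaluating along points where $w\to e$ gives, for every integer $T\ge1$,
$$2\Lambda e_j\ge Te/\Lambda-\tfrac12T(T-1)\Lambda^2e_{j+2}.\tag{5.4}$$
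This forces $e_{j+2}>0$. For $T=\lceil e/(\Lambda^3e_{j+2})\rceil$, the right side is at least $Te/(2\Lambda)\ge e^2/(2\Lambda^4e_{j+2})$. This proves (2.4).

If $e_1>0$, then (2.4) shows successively that $e_0,e_2,\dots,e_k$ are positive. It also gives $e_{j+1}/e_j\ge c\,e_1/e_0\ge c'e_1$ for $1\le j<k$. Multiplying these inequalities proves the last assertion. $\square$

The next lemma passes from the population iteration to the sample, with no continuity assumption on $\kappa$. Put
$$G(x,y)=\int\kappa(x,\theta)\kappa(y,\theta)\,\pi(d\theta),$$
and let $G^i$ denote its iterated kernels. Note that $G\le BM$ and $\int G(x,y)\,dy=\varphi(x)\le B$.

**Lemma 5.1.** *Assume A1–A3. There are nonrandom kernels $W_k,\widetilde W_k$ satisfying*
$$|W_k|+|\widetilde W_k|\le C\sum_{i=1}^kG^i,\qquad \int W_k(x,y)g(y)\,dy=g_k(x),\tag{5.5}$$
*for which the following holds. The function*
$$V(x)=\frac1{nf_k(x)^2}\operatorname{Var}\Big\{YW_k(x,X)-\frac{g_k(x)}{f_k(x)}\widetilde W_k(x,X)\Big\}\tag{5.6}$$
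*is at most $CM/n$. For every $\epsilon>0$, with $\zeta_n=C_\epsilon n^\epsilon(M/n)^2$,*
$$c\{b(x)^2+V(x)\}-\zeta_n\le E\min\big[1,\{\hat m_k(x)-m(x)\}^2\big]\le2\{b(x)^2+V(x)\}+\zeta_n.\tag{5.7}$$
*The same bounds hold for $D_k-f$, with $f_k-f$ in place of $b$ and $n^{-1}\operatorname{Var}\widetilde W_k(x,X)$ in place of $V(x)$.*

*Proof.* Let $\delta=(M/n)^{1/2}$. Write $\xi\prec s$, or $\xi=O_\prec(s)$, if
$$(E|\xi|^q)^{1/q}\le C_{q,\epsilon}n^\epsilon s\quad\text{for all }q\ge2,\ \epsilon>0,$$
uniformly in any argument $x$ or $\theta$. Such bounds can be multiplied, by Hölder's inequality. That inequality also gives the measurable majorant $\|K\xi\|\le C(M\int|\xi|^q\,d\pi)^{1/q}$. Since $q$ can be arbitrarily large,
$$\xi(\theta)\prec s\quad\text{implies}\quad\|K\xi\|\prec s.\tag{5.8}$$

Put $\nu u=n^{-1}\sum_iY_iu(X_i)-\int ug$. Call $u$ *regular* if $\|u\|\le CM$ and $\int|u|\le C$. For such $u$ we have $E|Yu(X)|^q\le C_qM^{q-1}$. Rosenthal's (1970) inequality states that centered i.i.d. variables satisfy
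$$E\Big|\sum_{i=1}^n\xi_i\Big|^q\le C_q\{(nE\xi_1^2)^{q/2}+nE|\xi_1|^q\}.$$
It follows that
$$E|\nu u|^q\le C_q\delta^q\ \text{ for regular }u,\qquad n^{-1}\sum_i|Y_i|\kappa(X_i,\theta)\prec1.\tag{5.9}$$

*Step 1: the linear term.* Set $U_0=0$ and define
$$W_j(x,y)=\int\kappa(x,\theta)U_j(\theta,y)\,\pi(d\theta),$$
$$J_j(\theta,y)=\frac{\kappa(y,\theta)}{g_j(y)}-\int\frac{\kappa(x,\theta)g(x)}{g_j(x)^2}W_j(x,y)\,dx,\qquad U_{j+1}=(K^*r_j)U_j+p_jJ_j.$$
Define $\widetilde W_j$ in the same way from $f$. By (5.2) and induction,
$$|U_j(\theta,y)|\le C\Big\{\kappa(y,\theta)+\sum_{i=1}^{j-1}\int\kappa(x,\theta)G^i(x,y)\,dx\Big\},\qquad |W_j|\le C\sum_{i=1}^jG^i.$$
Thus $U_j$, $W_j$, $\widetilde W_j$ and $J_j$ are regular in $y$, and $V\le CM/n$.

We have $\int U_1g\,dy=p_1$. If $\int U_jg\,dy=p_j$, then $\int W_jg\,dy=g_j$ and $\int J_jg\,dy=0$, so $\int U_{j+1}g\,dy=p_{j+1}$. This proves (5.5).

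*Step 2: the remainder.* Choose $c_0>0$ with $g_j,f_j\ge2c_0$ for $j\le k$. For now, run (2.1) with $1/N_j$ replaced by $\chi(N_j)$, where $\chi(s)=1/\max(s,c_0)$. For all real $s$ and all $v\ge2c_0$,
$$|\chi(s)-v^{-1}+(s-v)v^{-2}|\le C(s-v)^2.\tag{5.10}$$
We prove by induction that
$$\hat p_j(\theta)=p_j(\theta)+\nu U_j(\theta,\cdot)+O_\prec(\delta^2).\tag{5.11}$$
This is trivial for $j=0$. Assume it for $j$, and put $\ell_j(x)=\nu W_j(x,\cdot)$. By (5.8)–(5.10),
$$\|\ell_j\|\prec\delta,\qquad\|N_j-g_j-\ell_j\|\prec\delta^2,\qquad\|\chi(N_j)-g_j^{-1}+\ell_jg_j^{-2}\|\prec\delta^2.$$
Therefore
$$\frac1n\sum_iY_i\kappa(X_i,\theta)\chi\{N_j(X_i)\}=K^*r_j(\theta)+\nu J_j(\theta,\cdot)-\nu\{\kappa(\cdot,\theta)g_j^{-2}\ell_j\}+O_\prec(\delta^2).\tag{5.12}$$

Apart from its sign, the third term on the right is $n^{-2}\sum_{i,l}H(Z_i,Z_l)$, where $Z_i=(X_i,Y_i)$ and $Z_l$ enters through $\ell_j$. Since $|W_j|\le CM$,
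$$|H(Z,Z')|\le CM(1+|Y'|)\{1+|Y|\kappa(X,\theta)\}.$$
Let $(Z_i')$ be an independent copy of the sample, and construct $\ell_j'$ from it. Conditioning on this copy and using (5.9), together with $\|\ell_j'\|\prec\delta$, gives
$$n^{-2}\sum_{i,l}H(Z_i,Z_l')=\nu\{\kappa(\cdot,\theta)g_j^{-2}\ell_j'\}\prec\delta^2.$$
The diagonal parts $i=l$ of both normalized double sums are $O_\prec(M/n)$, by (5.9) and $\max_i(|Y_i|+|Y_i'|)\prec1$. The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) bounds the $L^q$ norm of $\sum_{i\ne l}H(Z_i,Z_l)$ by an absolute constant times that of $\sum_{i\ne l}H(Z_i,Z_l')$. Hence the third term in (5.12) is $O_\prec(\delta^2)$. Multiplying (5.11) by (5.12) completes the induction. The same proof applies to $D_j$.

*Step 3: the risk.* Since $\delta\le Cn^{-(1-a)/2}$, Markov's inequality shows that $N_j,D_j\ge c_0$ on $\mathcal X$ for all $j\le k$, except on an event of probability $O(n^{-A})$ for every $A$. Off this event the modified and original iterations agree, and (5.10) gives
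$$\hat m_k(x)-m(x)=b(x)+L(x)+O_\prec(\delta^2).$$
Here $L(x)$ is the centered sample mean of the expression inside the variance in (5.6), divided by $f_k(x)$. So $EL=0$, $EL^2=V$ and $L\prec\delta$.

The inequality $\min\{1,(s+s')^2\}\le2\min(1,s^2)+2s'^2$ allows us to add or remove the remainder. The upper bound in (5.7) follows. For the lower bound, $b$ is bounded, so $\min\{1,(b+L)^2\}\ge c(b+L)^2$ when $|L|\le1$. Also $E\{(b+L)^2;|L|>1\}=O(n^{-A})$. The terms $O(n^{-A})$ are absorbed in $\zeta_n$ because $M\ge1$. The argument for $D_k$ is the same. $\square$

**Proof of Theorem 2.2:**

Put $\eta=\|b\|+\|f_k-f\|$. Since $g_k-g=f_kb+m(f_k-f)$, we have $\|g_k-g\|\le C\eta$. Theorem 2.1, applied to $g$ and to $f$, gives
$$\|g_1-g\|+\|f_1-f\|\le C\eta^{1/k}.$$
Consider the Markov kernel
$$S(x,y)=\frac{G(x,y)f(y)}{f_1(x)\varphi(y)}.$$
It satisfies $G\le CS$ and $Sm=g_1/f_1$. Hence $\|S^im-m\|\le i\|Sm-m\|\le Ci\eta^{1/k}$. Because $m-m(x_0)$ has one sign,
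$$\int S^i(x_0,y)\,|m(y)-m(x_0)|\,dy=|S^im(x_0)-m(x_0)|.$$
The first part of (5.5) now yields
$$\int|W_k(x_0,y)|\,|m(y)-m(x_0)|\,dy\le C\eta^{1/k}.\tag{5.13}$$

Conditioning on $X$ in (5.6) and using A2 gives $nV(x_0)\ge c\int W_k(x_0,y)^2\,dy$. Split the integral in (5.5) according to whether $|m(y)-m(x_0)|\le s$. Apply the Cauchy–Schwarz inequality and (2.5) on that set, and (5.13) on its complement. For every $s>0$ this gives
$$c\le g_k(x_0)\le Cs^{\gamma/2}\{nV(x_0)\}^{1/2}+Cs^{-1}\eta^{1/k}.$$
Letting $s\to0$ rules out $\eta=0$. Taking $s$ to be a large constant multiple of $\eta^{1/k}$ proves (2.6).

By Lemma 5.1 and (2.6),
$$R(\hat m_k,m)+R(D_k,f)\ge c\{\eta^2+n^{-1}\eta^{-\gamma/k}\}-2\zeta_n\ge c\,n^{-2k/(2k+\gamma)}-2\zeta_n.$$
The assumption on $a$ says that $1-a>k/(2k+\gamma)$. Thus $\zeta_n=o(n^{-2k/(2k+\gamma)})$ for small $\epsilon$, and (2.7) follows.

If $\varphi=f$, then $f_j=f$ for every $j$. In that case $\eta=\|b\|$, and the last display holds for $R(\hat m_k,m)$ alone. $\square$

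The constructions use $\Theta=\mathcal X$, $\pi=dx$ and a symmetric kernel $\kappa_t$. Thus $K=K^*$ and the start is flat.

Let $\mathcal A_0\supset\mathcal A_1\supset\dots\supset\mathcal A_k$ be algebras of bounded functions. Assume each contains the constants and the reciprocal of any member with a positive infimum. Let $\mathcal F_j$ consist of the families, indexed by $0<t\le1$, of the form
$$\sum_{i=0}^{j-1}t^iu_i+O(t^j),\qquad u_i\in\mathcal A_{j-i}.$$
The $u_i$ do not depend on $t$, and the remainder is uniform in $x$. In particular, $\mathcal F_0$ consists of the uniformly bounded families.

**Lemma 5.2.** *Suppose that $(K-I)u\in t\mathcal F_{j-1}$ for all $u\in\mathcal A_j$ and $1\le j\le k$. If $g\in\mathcal A_k$ and $\inf g>0$, then $\|g_k-g\|=O(t^k)$.*

*Proof.* Each $\mathcal F_j$ is an algebra, and $t\mathcal F_{j-1}\subset\mathcal F_j\subset\mathcal F_{j-1}$. A finite geometric expansion about the leading term shows that $\mathcal F_j$ contains the reciprocal of any member bounded below by a positive constant. Since $K$ contracts the supremum norm, applying the hypothesis term by term gives
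$$(K-I)\mathcal F_j\subset t\mathcal F_{j-1},\qquad K\mathcal F_j\subset\mathcal F_j.$$
By (2.3) and (5.2), $p_j,g_j,r_j\in\mathcal F_k$ for $j\le k$. For $v\in\mathcal F_l$ with $1\le l\le k$,
$$g_j(P_jv-v)=K\{p_j(K-I)v\}+(K-I)(p_jv)-v(K-I)p_j\in t\mathcal F_{l-1}.$$
Finally, (5.1) gives
$$r_{j+1}-1=\frac{(I-P_j)(r_j-1)}{P_jr_j}.$$
By induction $r_j-1\in t^j\mathcal F_{k-j}$. Take $j=k$. $\square$

**Proof of Theorem 3.1:**

It suffices to construct kernels with $M\le Ct^{-\gamma}$ that satisfy the hypothesis of Lemma 5.2, with $m,f\in\mathcal A_k$. Applying that lemma to $g$ and $f$ gives the bias bounds. The variance bound follows from Step 1 of the proof of Lemma 5.1, and the risk bound from (5.7).

*Case (a).* For $u\in L^2(0,1)$, put $U(z)=u\{e^z/(1+e^z)\}$, and define
$$\omega(s)^2=\int_{\mathbb R}\{U(z+s)-U(z)\}^2dz,\qquad\mathcal E(u,u)=\int_0^1\omega(s)^2s^{-2}\,ds.$$
A change of variables gives
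$$[u]^2:=\int_0^1\!\!\int_0^1\frac{\{u(x)-u(y)\}^2}{(x-y)^2}\,dx\,dy=\int_0^\infty\frac{\omega(s)^2}{2\sinh^2(s/2)}\,ds.$$
For integers $l\ge1$ we have $\omega(s)\le l\,\omega(s/l)$, so $\int_{l-1}^l\omega^2\le l^3\mathcal E(u,u)$. Thus $[u]^2$ and $\mathcal E(u,u)$ are comparable.

It follows that $\mathcal E$ is a closed, densely defined form on $L^2(0,1)$ with domain $H^{1/2}(0,1)$. It vanishes on constants and does not increase when $u$ is composed with a 1-Lipschitz function. By the Beurling–Deny criteria (Davies, 1989, Section 1.3), such a form generates a symmetric semigroup $H_t$ that preserves positivity and constants and contracts every $L^p$ norm.

We bound the height of $H_t$ by the method of Nash (1958). Divide $[0,1]$ into $l$ equal intervals and compare $u$ with its mean on each. This gives
$$\|u\|_2^2\le[u]^2/(2l)+l\|u\|_1^2.$$
If $\|u\|_1\le1$ and $\|u\|_2^2\ge2$, the choice $l=\lfloor\|u\|_2^2/2\rfloor$ yields $\mathcal E(u,u)\ge c\|u\|_2^4$. For $\|u\|_1\le1$, the nonincreasing function $y(t)=\|H_tu\|_2^2$ therefore satisfies $y'\le-cy^2$ while $y\ge2$. Hence $y(t)\le C/t$ for $t\le1$. By symmetry,
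$$\|H_t\|_{L^1\to L^\infty}\le\|H_{t/2}\|_{L^1\to L^2}^2\le C/t.\tag{5.14}$$

Next we identify the generator. Choose $\epsilon>0$ with $k\epsilon<\min(1,\beta-k)$, and let $\mathcal A_j=C^{j,j\epsilon}[0,1]$, with $\mathcal A_0=C[0,1]$. Translation by $v$ on the logit scale is the map
$$\tau_v(x)=\frac{xe^v}{1-x+xe^v}.$$
For $|v|\le1$, it differs from the identity by $O(|v|)$ in every $C^r[0,1]$ norm. Put $F_v=u\circ\tau_v-u\circ\tau_{-v}$ for $0<v\le1$.

If $u\in\mathcal A_j$ and $j\ge1$, then $F_v$ is bounded in $C^{j,j\epsilon}$ and is $O(v^{j\epsilon})$ in $C^j$. Interpolation of Hölder seminorms shows that $F_v$ is $O(v^\epsilon)$ in $C^{j,(j-1)\epsilon}$. Therefore
$$\mathcal Lu=\int_0^1(v^{-1}-1)F_v'\,dv$$
maps $\mathcal A_j$ into $\mathcal A_{j-1}$.

For $u\in\mathcal A_1$ and $x=e^z/(1+e^z)$, the chain rule gives
$$U(z+s)+U(z-s)-2U(z)=x(1-x)\int_0^sF_v'(x)\,dv.$$
Also $|U(z+s)-U(z)|\le Ce^{-|z|}$ for $|s|\le1$, and $dx=x(1-x)\,dz$. For $w\in H^{1/2}(0,1)$, we may thus shift the variable $z$ in the bilinear form to obtain
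$$\mathcal E(u,w)=-\int_0^1s^{-2}\int_0^1w(x)\int_0^sF_v'(x)\,dv\,dx\,ds=-\int_0^1w\,\mathcal Lu\,dx.$$
The bound $\|F_v'\|\le Cv^\epsilon$ justifies the interchange of integrals. So $\mathcal A_1$ lies in the domain of the generator, which equals $\mathcal L$ there. Taylor's formula and the $L^\infty$ contraction property give, almost everywhere,
$$\Big|H_tu-\sum_{i<j}\frac{t^i}{i!}\mathcal L^iu\Big|\le\frac{t^j}{j!}\|\mathcal L^ju\|\qquad(u\in\mathcal A_j).\tag{5.15}$$

To obtain a kernel defined at every point, partition $[0,1]$ into $\lceil t^{-k}\rceil$ equal cells. Let $\Pi$ be the operator that averages over cells, and set $K=\Pi H_t\Pi$. Its kernel is nonnegative, symmetric and constant on products of cells. It integrates to one in each variable and is at most $C/t$ by (5.14).

We have $\|\Pi v-v\|\le t^k\|v'\|$ for $v\in C^1$, and $\mathcal L^iu\in C^1$ for $u\in\mathcal A_j$ and $i<j$. Hence (5.15) gives $Ku=\sum_{i<j}t^i\mathcal L^iu/i!+O(t^j)$ uniformly on $[0,1]$. This is the hypothesis of Lemma 5.2.

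*Case (b).* On a compact $r$-dimensional Riemannian manifold without boundary, the heat kernel is smooth, nonnegative and symmetric. It integrates to one and is at most $Ct^{-r/2}$ for $t\le1$ (Chavel, 1984, Chapter VI). Formula (5.15) holds everywhere for $u\in C^{2j}$, with $\mathcal L$ the Laplacian. Taking $\mathcal A_j=C^{2j}$ proves the result for the torus.

For a smooth domain, write $\mathcal X=\{\rho\ge0\}$, where $\rho$ is smooth and $\nabla\rho\ne0$ on $\{\rho=0\}$. The set
$$\mathcal M=\{(x,z)\in\mathbb R^d\times\mathbb C:\ |z|^2=\rho(x)\}$$
is a compact manifold of dimension $d+1$ without boundary. Divide its surface measure by $|\nabla(|z|^2-\rho)|$. The result has a smooth positive density, and equals a constant times $dx\,d\alpha$ in the coordinates $z=\rho(x)^{1/2}e^{i\alpha}$. We can therefore multiply the induced metric by a smooth positive function, invariant under rotation of $z$, so that its volume is $dx\,d\alpha/(2\pi)$.

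Let $\kappa_t(x,\theta)$ be the heat kernel of this metric, averaged over the circles above $x$ and $\theta$. It is symmetric, integrates to one, and is at most $Ct^{-(d+1)/2}$. Functions on $\mathcal X$ correspond to rotation-invariant functions on $\mathcal M$. Under this correspondence $K$ is the heat semigroup, and the Laplacian preserves such functions. Let $\mathcal A_j$ consist of the functions whose lifts belong to $C^{2j}(\mathcal M)$. Then $m,f\in\mathcal A_k$, and (5.15) gives the hypothesis of Lemma 5.2.

For the cube, use the product of $d$ copies of the surface obtained from $\rho(x)=x(1-x)$. It has dimension $2d$, so $M\le Ct^{-d}$, and the same argument applies. $\square$

**Proof for the Example:**

For $\rho(x)=x(1-x)$, the surface $\mathcal M$ is a round sphere, and its expansion in zonal harmonics gives (3.2). Here $G^i=\kappa_{2it}$. By (5.5) and (5.6),
$$\int V(x)\,dx\le\frac Cn\sum_{i=1}^k\iint G^i(x,y)^2\,dx\,dy\le\frac Cn\sum_{l\ge0}e^{-4tl(l+1)}\le\frac C{n\sqrt t}.$$
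With $t=n^{-2/(4k+1)}$, we have $M\le Cn^{2/5}$, so $\zeta_n=o(1/n)$ for small $\epsilon$. Integrating (5.7) gives the bound $C\{t^{2k}+1/(n\sqrt t)\}=O(n^{-4k/(4k+1)})$. $\square$
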